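# Fairwashing Explanations in a Single Rinse

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation maps are often offered as evidence that a classifier decides for acceptable reasons. Anders et al. (2020) showed that such evidence can be forged: a classifier can keep all its outputs on the data manifold while its explanations move close to an arbitrary target. Their proof builds local extensions in slice charts and glues them with a partition of unity. We give a proof in which nothing is glued. At each input, we evaluate the desired first-order Taylor polynomial of any nearest point of the data manifold. One identity and the triangle inequality show that this function has the required gradients. It attains the smallest possible explanation error at every data point. When the manifold, classifier, and target are smooth, one cutoff makes it smooth everywhere.

## 1 Introduction

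Suppose an auditor checks a credit model by inspecting its gradients at real applications. The model's owner may alter it on inputs that no applicant will ever submit. This changes no decision, but it can change what the auditor sees.

Anders et al. (2020) made this precise. Let the data lie on a $d$-dimensional submanifold $S\subset\mathbb R^D$. Given a classifier $g$ and a target explanation $h^t$, they find a classifier $\tilde g$ that equals $g$ on $S$ and whose explanations, after normalization, are within mean-squared error $d/D$ of the target. This is their Theorem 2. The work lies in their Theorem 1, which extends a function from a submanifold with prescribed normal derivatives.

In this paper, we show that one can simply take

$$
\tilde g(x)=g(q)+\langle h^t(q),\,x-q\rangle,\qquad q=\text{any point of }S\text{ nearest to }x. \tag{1}
$$

The point $q$ need not be unique, and it may jump as $x$ moves. This does no harm, because the theorem only concerns explanations at points $p\in S$, and $q$ is always within $2\|x-p\|$ of $p$.

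Our contributions are the following:

- We prove the manipulation theorem from the definition of the derivative. The argument uses no slice charts, partition of unity, tubular neighbourhood, or earlier extension theorem.
- We need only a $C^1$ manifold, a $C^1$ classifier, and a continuous target. We compute the error exactly and show that no construction can improve on it.
- We recover the smooth conclusions of Anders et al., including their extension theorem, from the same formula. This takes the implicit function theorem and a cutoff.

### 1.1 Related Works

The term fairwashing is due to Aïvodji et al. (2019), and Heo et al. (2019) manipulated explanations experimentally by fine-tuning models. The two theorems reproved here are due to Anders et al. (2020), whose numbering we keep. Carbone et al. (2021) apply the extension theorem to Bayesian networks. Mackey et al. (2026) prove a variant for averaged Jacobians of language models, by an argument they describe as very similar to the original.

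The idea of extending a function by Taylor polynomials at nearest points belongs to Whitney (1934), who averages these polynomials with a partition of unity. Aversa et al. (1985) and Koc and Kolář (2016) obtain differentiable extensions under much weaker hypotheses. The latter is the closest earlier argument to ours. The existence assertion of our Lemma 1 is a special case of their Theorem 1.1, and an averaged form of our identity (5) occurs in their proof. We claim no novelty for these ingredients. Our observation is that the averaging, and all the estimates it requires, can be dropped for the manipulation theorem.

A geometer could also reach (1) through the tubular neighbourhood theorem (Lee, 2013, Chapter 6). That route first constructs a smooth projection onto $S$ and then differentiates it. In contrast, we compute the gradient without either step. Our computation applies even when nearest points fail to be unique in every neighbourhood of $S$, as happens for every $C^1$ manifold that is not $C^{1,1}$ (Leobacher and Steinicke, 2020, Theorem B). For smooth $S$, smoothness of the projection near $S$ is classical (Foote, 1984; Dudek and Holly, 1994). We need it only to make the extension smooth, and we prove it in Appendix A.1.

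### 1.2 Explanation Methods

Let $g:\mathbb R^D\to\mathbb R$ be a class score before the final non-linearity. The manipulation theorem covers three explanation maps.

**Gradient:** $h_g(x)=\nabla g(x)$.

**x ⊙ Grad:** $h_g(x)=x\odot\nabla g(x)$, where $\odot$ is the entrywise product.

**ε-LRP:** For relu networks and a vanishing stabilizer, this method equals x ⊙ Grad (Ancona et al., 2018). Like Anders et al., we treat it through this formula.

Maps are compared by $\mathrm{MSE}(h,h')=\frac1D\|h-h'\|^2$, with $\|\cdot\|$ the Euclidean norm.

## 2 Manipulation of Explanations

We first extend a function with a prescribed gradient, and then choose that gradient to imitate the target.

### 2.1 Mathematical Background

Let $S\subset\mathbb R^D$ be a nonempty, properly embedded, $d$-dimensional $C^1$ submanifold. This means that $S$ is closed and that each $p\in S$ has a neighbourhood in $S$ with a $C^1$ parametrization $\sigma$. Here $\sigma$ is a homeomorphism from an open subset of $\mathbb R^d$, we have $\sigma(0)=p$, and the Jacobian $J$ of $\sigma$ has rank $d$. The columns of $J$ span the tangent space. The orthogonal projector $P=J(J^TJ)^{-1}J^T$ onto that space is continuous along $S$, and smooth if $S$ is smooth.

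Let $f:S\to\mathbb R$ be differentiable. We call $W:S\to\mathbb R^D$ *compatible* with $f$ if $\langle W(p),v\rangle=df_p(v)$ for all $p\in S$ and $v\in T_pS$. In that case

$$
f(q)-f(p)-\langle W(p),q-p\rangle=o(\|q-p\|)\qquad\text{as }q\to p\text{ in }S. \tag{2}
$$

Indeed, for $q=\sigma(t)$ the left side and its derivative vanish at $t=0$, and $\|t\|=O(\|q-p\|)$ because $J(0)$ is injective.

Since $S$ is closed, every $x\in\mathbb R^D$ has a nearest point in $S$. Choose one arbitrarily and call it $\pi(x)$.

**Lemma 1.** *Let $W$ be continuous and compatible with $f$. Then*

$$
F(x)=f(\pi(x))+\langle W(\pi(x)),\,x-\pi(x)\rangle \tag{3}
$$

*equals $f$ on $S$ and is differentiable at every $p\in S$, with $\nabla F(p)=W(p)$.*

**Proof:** On $S$ we have $\pi(x)=x$, so $F=f$ there. Fix $p\in S$, let $x\in\mathbb R^D$, and write $q=\pi(x)$. The choice of $q$ and the triangle inequality give

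$$
\|x-q\|\le\|x-p\|,\qquad \|q-p\|\le2\|x-p\|. \tag{4}
$$

Moreover,

$$
\begin{aligned}
&F(x)-F(p)-\langle W(p),x-p\rangle\\
&\qquad=\big[f(q)-f(p)-\langle W(p),q-p\rangle\big]+\langle W(q)-W(p),\,x-q\rangle .
\end{aligned}\tag{5}
$$

As $x\to p$, the first term is $o(\|x-p\|)$ by (2) and (4). So is the second, by (4) and the continuity of $W$. $\square$

This lemma is all that the error bound needs. In Appendix A.1, we check that for smooth data the function (3) is already smooth near $S$, which gives the extension theorem:

**Theorem 1.** *Let $S$ be a properly embedded smooth submanifold of a Riemannian manifold $M$. Let $f:S\to\mathbb R$ be smooth, with gradient $\nabla^Sf$ on $S$, and let $V$ be a smooth field along $S$ with $V(p)\in T_pS^\perp$. Then some smooth $F:M\to\mathbb R$ satisfies*

$$
F|_S=f,\qquad \nabla F=\nabla^Sf+V\quad\text{on }S.
$$

### 2.2 Explanation Manipulation: Theory

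**Assumption:** The data lie on a submanifold $S\subset\mathbb R^D$ as in Section 2.1. We write $\epsilon=d/D$, which is small in the intended applications.

**Normalization:** Anders et al. rescale $g$ and $h^t$ so that the components of $h_g$ and $h^t$ lie in $[-\frac12,\frac12]$. In their calculation, the first $d$ components are tangential and the others are normal. We use only the following basis-free consequence:

$$
\|Ph_g\|\le\tfrac12\sqrt d,\qquad \|Ph^t\|\le\tfrac12\sqrt d\qquad\text{on }S. \tag{6}
$$

Bounded maps can always be rescaled by a constant to satisfy (6); see Appendix A.2.1.

We state the theorem for the Gradient method. The other two methods are treated in Appendix A.2.2.

**Theorem 2.** *Let $g:\mathbb R^D\to\mathbb R$ be $C^1$, and let the target $h^t$ be continuous on $S$. There is a classifier $\tilde g:\mathbb R^D\to\mathbb R$, differentiable at every point of $S$, such that*

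$$
\tilde g=g\qquad\text{and}\qquad h_{\tilde g}-h^t=P\,(h_g-h^t)\qquad\text{on }S. \tag{7}
$$

*Thus training, validation, and test losses are unchanged, and in the normalization (6),*

$$
\mathrm{MSE}\big(h_{\tilde g}(x),h^t(x)\big)\le\epsilon\qquad\text{for all }x\in S. \tag{8}
$$

*No classifier that equals $g$ on $S$ and is differentiable at $x\in S$ has a smaller error at $x$. If $S$, $g$, and $h^t$ are smooth, then $\tilde g$ can be chosen smooth on $\mathbb R^D$.*

**Proof:** The field

$$
W=P\,\nabla g+(1-P)\,h^t
$$

is continuous. It is compatible with $g|_S$ because it has the same tangential part as $\nabla g$. Lemma 1 gives $\tilde g$ with $\tilde g=g$ and $\nabla\tilde g=W$ on $S$, which is (7). By (6),

$$
\mathrm{MSE}(h_{\tilde g},h^t)=\tfrac1D\|Ph_g-Ph^t\|^2\le\tfrac dD .
$$

For optimality, let $G$ equal $g$ on $S$ and be differentiable at $x\in S$. Differentiating along curves in $S$ gives $P\nabla G=P\nabla g$ at $x$. Hence $\|\nabla G-h^t\|\ge\|P(\nabla g-h^t)\|$ there.

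For the smooth version, apply Theorem 1 with $f=g|_S$ and $V=(1-P)h^t$. $\square$

**Intuition:** Each data point proposes an affine model with the correct output and the desired explanation. An input follows the proposal of its nearest data point. As $x$ approaches $p\in S$, the selected proposal differs from that of $p$ by only $o(\|x-p\|)$. A derivative at $p$ therefore cannot detect the switching between proposals.

### 2.3 Explanation Manipulation: Methods

The point $q=\pi(x)$ minimizes the distance to $x$, so $x-q$ is orthogonal to $T_qS$. Therefore $\langle W(q),x-q\rangle=\langle h^t(q),x-q\rangle$, and the classifier supplied by Lemma 1 is exactly (1).

**Flat Submanifolds and Logistic Regression:** Let $S$ be given by $\langle\hat w^{(i)},x\rangle=b_i$ for orthonormal vectors $\hat w^{(1)},\dots,\hat w^{(D-d)}$. Take the score $g(x)=\langle w,x\rangle+c$ and a constant target. Then (1) becomes

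$$
\tilde g(x)=g(x)+\sum_i\lambda_i\big(\langle\hat w^{(i)},x\rangle-b_i\big),\qquad \lambda_i=\langle h^t-w,\hat w^{(i)}\rangle .
$$

This is the construction that Anders et al. give for flat data.

**General Case:** Formula (1) remains explicit when $S$ is curved. It requires one nearest point and one evaluation each of $g$ and $h^t$. Note that it needs a nearest point of the manifold itself, not of a finite sample. Like the extension of Anders et al., it is a function rather than a network of a prescribed architecture.

## 3 Conclusion

The manipulation theorem prescribes values and first derivatives only on the data manifold. The Taylor polynomial at a nearest point already has these values and derivatives, so no local constructions have to be reconciled. The same function is optimal at every data point and, for smooth data, is smooth after a cutoff.

The simplification concerns $\mathbb R^D$, the setting of the manipulation theorem. For the extension theorem on an abstract manifold we also use Whitney's embedding theorem, and we claim no saving in that case.

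## A Proofs

### A.1 Theorem 1

First let $M=\mathbb R^D$. Let $W$ be any smooth field compatible with $f$, such as $\nabla^Sf+V$, and let $F_0$ be the function (3). By Lemma 1, it has the required values and gradients on $S$. Only smoothness remains.

**Near $S$.** Fix $p\in S$ and a smooth parametrization with $\sigma(0)=p$. By (4), for $x$ near $p$ we have $\pi(x)=\sigma(t)$ with $t$ near $0$. Since this $t$ minimizes $\|\sigma(t)-x\|^2$, it solves

$$
J(t)^T(\sigma(t)-x)=0 .
$$

At $(x,t)=(p,0)$, the $t$-derivative of the left side is the invertible matrix $J(0)^TJ(0)$. By the implicit function theorem, the solution near $0$ is unique and smooth in $x$. Hence $\pi$, and with it $F_0$, is smooth on an open set $\Omega\supset S$.

**Cutoff.** Take $F=\chi F_0$, where $\chi$ is smooth, equals $1$ near $S$, and has support in $\Omega$. To obtain $\chi$, cover each compact set $S\cap\{n\le\|x\|\le n+1\}$, $n=0,1,\dots$, by finitely many open balls $B$ centred in it, of radius at most $1$, whose closed doubles lie in $\Omega$. Let $b_B$ be a smooth bump equal to $1$ on $B$ and to $0$ outside its double. Every bounded set meets only finitely many doubles, so $\chi=1-\prod_B(1-b_B)$ has all three properties.

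**General $M$.** Whitney's embedding theorem states that every smooth $D$-manifold has a proper smooth embedding in $\mathbb R^{2D+1}$ (Lee, 2013, Theorem 6.15). Embed $M$ in this way, so that $S$ is properly embedded in $\mathbb R^{2D+1}$. For $p\in S$, define $W(p)\in T_pM$ by

$$
\langle W(p),v\rangle=\langle\nabla^Sf(p)+V(p),\,v\rangle_M\qquad\text{for all }v\in T_pM,
$$

with the Euclidean inner product on the left and the metric of $M$ on the right. This field is smooth and compatible with $f$. The Euclidean case gives a smooth extension of $f$ with gradient $W$ on $S$. By the displayed equation, its restriction to $M$ has Riemannian gradient $\nabla^Sf+V$ on $S$. $\square$

### A.2 Theorem 2

#### A.2.1 Bounds on Explanations

Suppose the entries of $h_g$ and $h^t$ are bounded in absolute value by $C$ on $S$. For $d\ge1$, dividing $g$ and $h^t$ by $2C\sqrt{D/d}$ ensures (6), for any orthogonal projector $P$. For $d=0$, condition (6) is automatic.

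This crude factor shrinks the whole maps, so much that even $g$ satisfies (8). The substance of the theorem is therefore the identity (7), which holds at every scale. It shows that (8) requires no bound at all on the normal components.

It also matters that the bound $\frac12$ in the original calculation refers to components adapted to $S$. A bound of $\frac12$ on the input coordinates would not suffice for any construction. To see this, let $\mathbf 1=(1,\dots,1)$ with $D>1$, and take

$$
S=\mathbb R\mathbf 1,\qquad g(x)=\tfrac12\langle\mathbf 1,x\rangle,\qquad h^t=-\tfrac12\mathbf 1 .
$$

Then $P(h_g-h^t)=\mathbf 1$, so the smallest possible error is $1>d/D$. In any normalization, optimality guarantees that our classifier meets every error bound that the original construction meets.

#### A.2.2 Proofs for other Explanations

**x ⊙ Grad:** Write $X=\operatorname{diag}(x)$ and $N_x=T_xS^\perp$. Anders et al. assume that the coordinates of $x$ in the normal directions do not vanish. We use the basis-free form of this assumption: $X$ is injective on $N_x$ for every $x\in S$. It holds, for example, after shifting bounded data so that all coordinates are positive.

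Let $V(x)$ be the unique vector in $N_x$ minimizing $\|h_g(x)+XV-h^t(x)\|$. Near $p\in S$, projecting a fixed basis of $N_p$ onto $N_x$ gives a basis of $N_x$. Collect it in the columns of a matrix $B$ and put $A=XB$. Then

$$
V=B(A^TA)^{-1}A^T(h^t-h_g),
$$

so $V$ is continuous, and smooth for smooth data.

The field $W=\nabla g+V$ is compatible with $g|_S$. Lemma 1, or Theorem 1 in the smooth case, gives $\tilde g$ with $\tilde g|_S=g|_S$ and

$$
h_{\tilde g}-h^t=h_g+XV-h^t=P'(h_g-h^t)\qquad\text{on }S,
$$

where $P'=1-A(A^TA)^{-1}A^T$ is an orthogonal projector of rank $d$. When the first $d$ axes span $T_xS$, as in the original calculation, $P'=P$. Normalize as in (6) with $P'$ in place of $P$, which Appendix A.2.1 allows for bounded $h_g$ and $h^t$. This gives (8). The error is again minimal, because every competing gradient lies in $\nabla g(x)+N_x$. $\square$

**ε-LRP:** Under the identification in Section 1.2, this is the preceding case. $\square$

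Neither our proof nor the original one makes $\tilde g$ a relu network, and in general no proof can. Take $g=0$ and the closed curve

$$
S=\{(2+\cos t,\,2+\sin t,\,\dots,\,2+\cos kt,\,2+\sin kt):t\in\mathbb R\}\subset\mathbb R^{2k}.
$$

A nonzero affine function restricts to a nonzero trigonometric polynomial, so it has finitely many zeros on $S$. A finite relu network is locally affine outside finitely many hyperplanes. If it vanishes on $S$, it must therefore vanish on a neighbourhood of all but finitely many points of $S$. At those points its explanation is zero, whatever the target.
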